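\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\A}{{\bf A}}
\newcommand{\G}{{\bf G}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vc}{{\bf c}}
\newcommand{\ve}{{\bf e}}
\newcommand{\vg}{{\bf g}}
\newcommand{\vh}{{\bf h}}
\newcommand{\vn}{{\bf n}}
\newcommand{\vp}{{\bf p}}
\newcommand{\vu}{{\bf u}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{On the Scaling Law for Compressive Sensing\\ at the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
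\maketitle

\begin{abstract}
A fixed $k$-sparse signal in $\R^n$ is determined by $k+1$ random linear measurements, but its recovery becomes unstable as $k$ approaches the number $m$ of measurements. Xu and Tang gave a closed-form scaling law for the stability of $\ell_1$ minimization near its weak threshold. In this paper, we determine the corresponding law near the limit $k=m$, optimized over \emph{all} random measurement matrices and \emph{all} decoders. Let $\delta=m/n$ be bounded away from $1$, let $k=(1-\varpi)m$, and assume $m-k\ge(\ln n)^3$. If each fixed signal is to be recovered with probability at least $1-1/n$, then the best $\ell_1$ or $\ell_2$ stability constant $D$ satisfies
\[
\ln D=(1+o(1))\,\ln\frac1\varpi\,\ln\frac{1}{\delta\sqrt\varpi}\qquad(\varpi\to0),
\]
uniformly in the other parameters. For fixed $\delta$ this is $D=\exp((\frac12+o(1))\ln^2\frac1\varpi)$. The law is attained by a Gaussian matrix with random column gains and a polynomial-time iterative decoder, which needs to know neither the amplitude distribution nor the noise level.
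\end{abstract}

\section{Introduction}
In compressive sensing, a vector $\x\in\R^n$ with few significant entries is reconstructed from $\y=\A\x$, where $\A$ is an $m\times n$ matrix and $m<n$. The standard decoder is $\ell_1$ minimization. For an i.i.d.\ Gaussian matrix with $\delta=m/n$ fixed, it recovers a given $k$-sparse signal with high probability if $k/n$ is below the weak threshold $\mu_W(\delta)$ \cite{D}. Since signals are rarely exactly sparse, one also wants a bound
\begin{equation}\label{eq:stab}
\|\hat\x-\x\|_p\le D\,\|\x_{\overline K}\|_p ,
\end{equation}
where $\hat\x$ is the output and $K$ indexes the $k$ largest entries of $\x$.

Building on \cite{XH}, Xu and Tang \cite{XT} bounded the tradeoff between sparsity and stability in closed form. If the sparsity is a fraction $1-\varpi$ of the weak threshold, their robustness parameter is at least $1/\sqrt{1-\varpi}$, which gives $D=O(1/\varpi)$ for $p=1$ and fixed $\delta$. They used this law to show that a reweighted algorithm passes the weak threshold when the amplitude density has a nonzero derivative of some order at the origin; see also \cite{KXAH}. Xu and Cho \cite{XC} then used random column gains to obtain an improvement even for constant-modulus signals.

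The weak threshold therefore belongs to one matrix and one decoder. The limit that applies to all of them is $k=m$. This raises the question of how much stability must be lost as that limit is approached, and whether an efficient decoder has to lose more.

In this paper, we answer both parts to first order in $\ln D$. Let $\varpi=1-k/m$ now denote the back-off from the limit $k=m$. We allow any random matrix that is independent of the signal, and we require \eqref{eq:stab} with probability $1-1/n$ for each signal. For $p\in\{1,2\}$, $\delta$ bounded away from $1$, and $m-k\ge(\ln n)^3$, the best constant is
\begin{equation}\label{eq:law}
D=\Big(\frac1\varpi\Big)^{(1+o(1))\left(\ln\frac1\delta+\frac12\ln\frac1\varpi\right)}\qquad(\varpi\to0).
\end{equation}
Thus, at fixed $\delta$ and for large $n$, a large constant $D$ permits a back-off of $\exp(-(1+o(1))\sqrt{2\ln D})$, and no scheme permits less. The scheme that attains \eqref{eq:law} uses column gains, as in \cite{XC}, and solves a sequence of least squares problems. No other matrix design and no amount of computation can improve its exponent.

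Several earlier works study stable recovery near this limit. For i.i.d.\ signals with a known distribution, Wu and Verd\'u \cite{WV} located the threshold for finite noise sensitivity. Spatial coupling with message passing reaches it efficiently \cite{KMSSZ,DJM}. These results do not identify the optimal rate at which stability deteriorates. For matrices with i.i.d.\ entries and suitable continuous amplitude laws, Reeves and Gastpar \cite{RG} showed that support recovery requires an excess sampling rate of order $1/\log\mathrm{SNR}$, which is an exponential dependence on $1/\varpi$. The closest work for arbitrary matrices is that of Price and Woodruff \cite{PW}. They proved that \eqref{eq:stab} with $p=2$ needs $\Omega(k\log(n/k)/\log D)$ measurements, and they gave an upper bound with an additional factor $\log^*k$. Bounds on the order of $m$ do not resolve the regime $m/k\to1$.

The main difficulty is the lower bound. For a general matrix, the columns that are hard to detect can depend in a complicated way on the rest of the support. We handle this by sampling such columns from outside the support and using them to give a second description of $\y$. This compares two signal distributions, and a chain of such comparisons yields \eqref{eq:law}. The argument uses the bits-back idea \cite{HvC}, a determinantal identity from \cite{MDK}, and a leave-one-out argument for leverage scores as in \cite{CLM}. Our very large signal entries play the role of the genie in \cite{RG}. On the algorithmic side, we borrow power allocation with successive decoding from sparse superposition codes \cite{JB}, the form of the iteration from \cite{StOMP,HTP}, and the stopping principle from \cite{Lep}.

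Sections \ref{sec:basic} and \ref{sec:model} fix the notation and the model. Section \ref{sec:law} states the scaling law and proves the lower bound. Section \ref{sec:alg} describes the matrix and the algorithm, which are analyzed in Sections \ref{sec:support} and \ref{sec:stable}.

\section{Basic Definitions}\label{sec:basic}
A vector is $k$-sparse if at most $k$ of its entries are nonzero. Its $k$-support is a set of $k$ indices carrying its largest magnitudes. We write $\x_F$ for the restriction of $\x$ to $F$, padded with zeros when needed, and $\G_F$ for the corresponding columns of a matrix $\G$. The complement of $F$ is $\overline F$. The symbol $\circ$ is the entrywise product, $\G^+$ is the pseudoinverse, and $\|\cdot\|$ is the Euclidean or operator norm. Entropies $\Ent$ are in nats.

We use three standard facts. A Gaussian matrix has i.i.d.\ $N(0,1)$ entries.
\begin{itemize}
\item[(F1)] For $s\le N$, all singular values of an $N\times s$ Gaussian matrix are within $\sqrt s+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}.
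\item[(F2)] For $k<m$, the least singular value of an $m\times k$ Gaussian matrix is at least $c(m-k)/\sqrt m$ with probability at least $1-2e^{-c(m-k)}$, where $c>0$ is absolute \cite{RV}.
\item[(F3)] (Chernoff) Let $0<x\le1$. A sum of independent variables in $[0,b]$, with mean at most $V$, is within $xV$ of its mean with probability at least $1-2e^{-x^2V/(3b)}$.
\end{itemize}

\section{Signal Model and Problem Description}\label{sec:model}
Let $k<m<n$. We write
\[
r=m-k,\qquad \delta=\frac mn,\qquad \varpi=\frac rm,\qquad \Lambda=\ln\frac mr,\qquad \Gamma=\ln\frac nr,
\]
and
\[
\Phi=\Lambda\Big(\Gamma-\frac\Lambda2\Big)=\ln\frac1\varpi\,\ln\frac1{\delta\sqrt\varpi}.
\]
Note that $\Lambda\le\Gamma\le2\Phi/\Lambda$. Hence any fixed power of $n/r$ is $e^{o(\Phi)}$ as $\varpi\to0$.

\begin{definition}
A \emph{scheme} is a random pair $(\A,\Psi)$, consisting of an $m\times n$ matrix and a measurable decoder $\Psi:\R^m\to\R^n$. It is \emph{$(p,D,\beta)$-stable} if, for every fixed $\x\in\R^n$ with $k$-support $K$, the output $\hat\x=\Psi(\A\x)$ satisfies \eqref{eq:stab} with probability at least $1-\beta$. We let $D_p(n,m,k)$ be the infimum of those $D$ for which a $(p,D,1/n)$-stable scheme exists.
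\end{definition}

This is instance optimality in probability \cite{CDD}. As with the weak threshold, the signal is fixed before the matrix is drawn. Nothing is assumed about its amplitudes.

\section{The Scaling Law for the Optimal Stability}\label{sec:law}
Our main result is the following.

\begin{thm}[Scaling Law]\label{thm:main}
For every $\epsilon\in(0,1)$ there is $\varpi_0>0$ such that, if $\delta\le1-\epsilon$, $\varpi\le\varpi_0$ and $r\ge(\ln n)^3$, then for $p\in\{1,2\}$
\[
(1-\epsilon)\Phi\le\ln D_p(n,m,k)\le(1+\epsilon)\Phi .
\]
\end{thm}

The upper bound is Theorem \ref{thm:upper}. In this section we prove the lower bound. It holds for every $r\ge1$, and with the larger failure probability $\varpi$.

\begin{thm}[Lower Bound]\label{thm:lower}
For every $\epsilon\in(0,1)$ there is $\varpi_0>0$ such that, if $\delta\le1-\epsilon$, $\varpi\le\varpi_0$ and $p\in\{1,2\}$, then every $(p,D,\varpi)$-stable scheme has $\ln D\ge(1-\epsilon)\Phi$.
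\end{thm}

Fix $\eta=\epsilon/20$. Throughout this section, $\Lambda$ is sufficiently large in terms of $\epsilon$, and $C$ denotes constants that depend only on $\epsilon$. We may assume $1\le D\le e^\Phi$. We may also assume that $\A$ has orthonormal rows, by passing to such a matrix whose row space contains the original one. Its columns then satisfy $\sum_j\va_j\va_j^T=I$ and $\|\va_j\|\le1$. All entropies are conditional on the scheme, and all expectations average over it.

We first describe the test signals. Let $\mu=k/n$. An \emph{amplitude law} $Q$ is a finitely supported probability measure on $\{0\}\cup[1,\infty)$ with $Q(0)=1-\mu$. For a vector $\alpha$, put $Q(\alpha)=\prod_jQ(\alpha_j)$ and let $S$ be its support. For $s\in\{k-1,k\}$, the symbol $\E_s$ means that $\alpha$ is drawn from this product measure conditioned on $|S|=s$, independently of the scheme. Let $\alpha^{(j)}$ be $\alpha$ with its $j$-th entry set to zero. For $\tau\ne0$ and any nonnegative function $f$, symmetry gives
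\begin{equation}\label{eq:exchange}
\E_k\sum_{j:\,\alpha_j=\tau}f(j,\alpha^{(j)})=\frac{n\,Q(\tau)}{n-k+1}\;\E_{k-1}\sum_{j\notin S}f(j,\alpha),
\qquad 1\le\frac n{n-k+1}\le\frac1\epsilon .
\end{equation}

The test signal with noise level $\sigma$ is $\x=\alpha\circ\xi+\sigma\vg$, where $\xi$ and $\vg$ are independent standard Gaussian vectors. Given $\A$ and $\alpha$, the vector $\y=\A\x$ is centered Gaussian with covariance
\[
\Sigma_\sigma(\alpha)=\sigma^2I+\sum_j\alpha_j^2\va_j\va_j^T .
\]
We abbreviate $\Sigma=\Sigma_1(\alpha)$. For $j\in S$ and a matrix $H\succ\alpha_j^2\va_j\va_j^T$, define
\begin{equation}\label{eq:P}
P_j(H)=1-\alpha_j^2\va_j^TH^{-1}\va_j=\frac1{1+\alpha_j^2\va_j^T(H-\alpha_j^2\va_j\va_j^T)^{-1}\va_j}.
\end{equation}
This quantity increases with $H$, and $P_j(\Sigma_\sigma)$ is the variance of $\xi_j$ given $\A$, $\alpha$ and $\y$. For $H\succeq\Sigma$, taking the trace of $H^{-1}H$ gives
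\begin{equation}\label{eq:trace}
\sum_{j\in S}P_j(H)=|S|-m+\tr H^{-1}+\tr\big(H^{-1}(H-\Sigma)\big).
\end{equation}

Stability enters the proof only through the next lemma.

\begin{lem}\label{lem:stab}
Let $Q$ be an amplitude law and $s\in\{k-1,k\}$.
\begin{itemize}
\item[(a)] For every $\sigma>0$, we have $\E_s\sum_{j:\,\alpha_j\ge D\sigma e^{3\Gamma}}P_j(\Sigma_\sigma)\le7r$.
\item[(b)] At the noise level $\sigma_0=e^{-3\Gamma}/D$, we have $\Ent(S\mid\y)\le6r\Gamma$.
\end{itemize}
\end{lem}
\begin{proof}
With probability at least $1-2\varpi$, both \eqref{eq:stab} and $\|\vg\|\le2\sqrt n$ hold. On this event
$\|\hat\x-\alpha\circ\xi\|_p\le(D+1)\sigma\|\vg\|_p\le4D\sigma n^{1/p}$.
Call $j$ \emph{bad} if $|\hat x_j-\alpha_j\xi_j|>4D\sigma e^\Gamma$. On the same event, at most $r$ indices are bad. So the expected number of bad indices in $S$ is at most $r+2\varpi k\le3r$.

(a) Suppose $\alpha_j\ge D\sigma e^{3\Gamma}$ and $P_j(\Sigma_\sigma)\ge e^{-\Gamma}$. Given the scheme, $\alpha$ and $\y$, the variable $\alpha_j\xi_j$ is Gaussian with standard deviation at least $D\sigma e^{5\Gamma/2}$. Thus $j$ is bad with conditional probability at least $1/2$, and the expected number of such $j$ is at most $6r$. The remaining terms contribute at most $ne^{-\Gamma}=r$.

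(b) Let $\hat S=\{j:|\hat x_j|>4e^{-2\Gamma}\}$, replaced by $\emptyset$ if it has more than $m$ elements. On the event above no replacement occurs, and each index of $\hat S\triangle S$ is bad or has $|\xi_j|\le8e^{-2\Gamma}$. Therefore $\E_s|\hat S\triangle S|\le r+r+4\varpi m=6r$. Subadditivity and concavity of entropy give $\Ent(S\mid\y)\le6r\ln(en/6r)\le6r\Gamma$.
\end{proof}

The second lemma will let us delete almost one signal entry for each unit of posterior variance.

\begin{lem}\label{lem:delete}
Let $0\prec P\preceq I$ and $d=\tr P$. Let $\xi$ and $\vb$ be centered and jointly Gaussian, with $\xi$ standard and $\E(\xi_j-b_j)^2\le P_{jj}$ for all $j$. Then there is a random index set $U$, depending on $\xi$ and on independent randomness, such that
\[
\E|U|\ge(1-2\eta)d,\qquad \E\,\vb_U^TP_{UU}^{-1}\vb_U\le20d/\eta^2 .
\]
\end{lem}
\begin{proof}
Let $p_j=\min\{1,P_{jj}/\eta\}$. Call $j$ a \emph{candidate} if $|\xi_j|$ is below its $p_j$-quantile. These events are independent and have probabilities $p_j$. Let $\Omega=(P_{ij}/\sqrt{p_ip_j})$, indexed by the candidates. Then
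\[
\E\tr\Omega=d,\qquad \E\tr\Omega^2=\tr P^2+\sum_j(1/p_j-1)P_{jj}^2\le(1+\eta)d .
\]
Put $W=2\Omega/\eta$. Choose a set $U$ of candidates with probability $\det W_{UU}/\det(I+W)$. Its conditional mean size is $\tr W(I+W)^{-1}$. For $x\ge0$ we have
$2x/(\eta+2x)\ge(1-\eta)\min\{2x,1\}\ge(1-\eta)(2x-x^2)$.
Applying this to the eigenvalues of $\Omega$ gives $\E|U|\ge(1-\eta)^2d$.

Let $\tilde b_j=b_j\sqrt{2/(\eta p_j)}$ on the candidates. Differentiate the identity $\sum_U\det W_{UU}=\det(I+W)$ in the direction $\tilde\vb\tilde\vb^T$. This shows that the mean of $\vb_U^TP_{UU}^{-1}\vb_U=\tilde\vb_U^TW_{UU}^{-1}\tilde\vb_U$, given $\xi$ and $\vb$, equals $\tilde\vb^T(I+W)^{-1}\tilde\vb\le\|\tilde\vb\|^2$.

Now condition on $j$ being a candidate. The mean of $\xi_j^2$ is then at most $\min\{1,4p_j^2\}$, because the quantile is at most $2p_j$ when $p_j\le1/2$. The mean of $(\xi_j-b_j)^2$ is still at most $P_{jj}$, because $\xi_j-b_j$ is a multiple of $\xi_j$ plus an independent centered term. Hence $\E\|\tilde\vb\|^2\le(2/\eta)\sum_j(8p_j+2P_{jj})\le20d/\eta^2$.
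\end{proof}

Set
\[
\omega=e^{4\Phi},\qquad M=e^{\sqrt\Lambda}.
\]
For $0<\pi\le\mu$ and $1\le\tau<\omega$, let $N(\pi,\tau)=\E_k\tr\Sigma^{-1}$ for the amplitude law with mass $\pi$ at $\tau$ and mass $\mu-\pi$ at $\omega$. By \eqref{eq:trace},
\begin{equation}\label{eq:N}
N(\pi,\tau)=r+\E_k\sum_{j\in S}P_j(\Sigma).
\end{equation}
Thus $N$ measures how many entries are hidden by unit noise. It increases with $\pi$ and decreases with $\tau$. The key lemma says that, for a stable scheme, increasing $\pi$ by the factor $2M$ compensates for a far larger increase of $\tau$.

\begin{lem}\label{lem:step}
Suppose that $\pi\ge r/n$, that $\pi'=2M\pi\le\min\{\mu,e^{-\eta\Gamma}\}$, and that $1\le\tau\le e^\Phi$. Let $L=\ln(1/\pi')$ and $\tau'=\tau M^{(1-7\eta)L}$. Then
\[
N(\pi,\tau)\le2N(\pi',\tau')+16r .
\]
\end{lem}
\begin{proof}
\emph{1) An intermediate amplitude law.} Note that $\eta\Gamma\le L\le\Gamma$. Let
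\[
\ell_2=\lfloor(1-6\eta)\sqrt\Lambda/\eta\rfloor,\qquad \ell_1=\ell_2-\lceil3/\eta^2\rceil,\qquad \tau_\ell=\tau e^{\ell\eta L}\quad(0\le\ell\le\ell_2).
\]
Then $\tau'\le\tau_{\ell_1}\le e^{-3\Gamma}\tau_{\ell_2}$ and $\tau_{\ell_2}\le e^{2\Phi}$. Let $Q$ have mass $M\pi$ at $\tau_{\ell_1}$, mass $\pi$ at each other $\tau_\ell$, mass $1-\mu$ at $0$, and its remaining mass at $\omega$.

Put $B=\E_k\tr\Sigma^{-1}$, so that $B\ge r$. A positive rank-one update of a matrix $\succeq I$ changes the trace of its inverse by at most $1$. Hence $\E_{k-1}\tr\Sigma^{-1}\le2B$. In parts 2--4, $\E$ stands for either $\E_k$ or $\E_{k-1}$.

\emph{2) Probe columns.} For $i\notin S$ let
\[
\chi_i=1+\tau^2\va_i^T\Sigma^{-1}\va_i,\qquad \rho_i=M\pi/\chi_i .
\]
Take independent uniform variables $\upsilon_1,\dots,\upsilon_n$ on $[0,1]$, and let $\mathcal I=\{i\notin S:\upsilon_i\le\rho_i\}$ be the set of \emph{probes}. For each $\ell$ define
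\begin{equation}\label{eq:F}
F_\ell=\max_{J\subseteq\mathcal I}\Big[\frac12\ln\frac{\det(\Sigma+\tau_\ell^2\A_J\A_J^T)}{\det\Sigma}-\sum_{i\in J}\ln(M\chi_i)\Big].
\end{equation}
Let $J_\ell$ be a maximizer and $H_\ell=\Sigma+\tau_\ell^2\A_{J_\ell}\A_{J_\ell}^T$. Comparing $J_\ell$ with the sets that differ from it in one element gives
\begin{equation}\label{eq:opt}
\tau_\ell^2\va_i^TH_\ell^{-1}\va_i\ge1-M^{-2}\quad(i\in J_\ell),\qquad
\tau_\ell^2\va_i^TH_\ell^{-1}\va_i\le M^2\chi_i^2\quad(i\in\mathcal I\setminus J_\ell).
\end{equation}
By Hadamard's inequality, and by using $J_\ell$ as a competitor at level $\ell-1$,
\begin{equation}\label{eq:rec}
F_0=0,\qquad F_\ell\le F_{\ell-1}+\eta L|J_\ell| .
\end{equation}

\emph{3) A second description of the measurements.} We claim that, for every $\ell$,
\begin{equation}\label{eq:key}
(1-4\eta)L\,\E|J_\ell|\le\E F_\ell+C\Phi B .
\end{equation}
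Write $J=J_\ell$ and $H=H_\ell$. Let $V=\{j\in S:\alpha_j\ne\omega\}$ and $d=\sum_{j\in V}P_j(H)$. We have $H\preceq\Sigma_\sigma$ for $\sigma=2e^{2\Phi}$, and $\omega\ge D\sigma e^{3\Gamma}$. By Lemma \ref{lem:stab}(a), the indices of $S\setminus V$ contribute at most $7r$ to the expectation of \eqref{eq:trace}. Together with \eqref{eq:opt}, this gives
\begin{equation}\label{eq:d}
\E d\ge(1-\eta)\E|J|-9r .
\end{equation}

Generate $\y$ at the noise level $\sigma_0$, with $\xi$ and $\vg$ independent of the $\upsilon_i$. Let $X$ have the columns $\alpha_j\va_j$, $j\in S$, and put
\[
P=I-X^TH^{-1}X,\qquad \vb=X^TH^{-1}\y .
\]
Given the scheme, $\alpha$ and the probes, the covariance of $\xi_S-\vb$ is
\[
P^2+\sigma_0^2X^TH^{-2}X\preceq P^2+X^TH^{-1}(H-XX^T)H^{-1}X=P .
\]
So Lemma \ref{lem:delete} applies conditionally to $P_{VV}$ and yields a set $U\subseteq V$. Form $\alpha'$ from $\alpha$ by setting the entries in $U$ to $0$ and the entries in $J$ to $\tau_\ell$.

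Let $\phi_\alpha^\sigma$ be the density of $N(0,\Sigma_\sigma(\alpha))$. Let $q=\sum_\beta Q(\beta)\phi^1_\beta$, where $\beta$ ranges over all amplitude vectors. Let $Q_s$ be the true law of $\alpha$, and let $q_s$ be the true density of $\y$ given the scheme. Two applications of Jensen's inequality, followed by Bayes' rule, give
\[
\E\ln\big(Q(\alpha')\phi^1_{\alpha'}(\y)\big)+\Ent(\alpha'\mid\y)\le\E\ln q(\y)\le\E\ln q_s(\y)
=\E\ln\big(Q_s(\alpha)\phi^{\sigma_0}_\alpha(\y)\big)+\Ent(\alpha\mid\y).
\]
Under $Q$ the size $k$ is the mode of $|S|$, and the size $k-1$ is at least half as likely. Thus $Q_s(\alpha)\le(2n+2)Q(\alpha)$. By the chain rule for entropy, we obtain
\begin{equation}\label{eq:bits}
\E\ln\frac{Q(\alpha')}{Q(\alpha)}+\Ent(\alpha'\mid\alpha,\y)-\Ent(\alpha\mid\alpha',\y)
\le\E\ln\frac{\phi^{\sigma_0}_\alpha(\y)}{\phi^1_{\alpha'}(\y)}+\ln(2n+2).
\end{equation}
We bound the four main terms in turn.

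First, $\pi\le Q(\tau_\ell)\le\pi'$ for all $\ell$, and $1-\mu\ge\epsilon$. Hence
\[
\ln\frac{Q(\alpha')}{Q(\alpha)}\ge|U|(L+\ln\epsilon)+|J|\ln\pi .
\]
Second, $\alpha$ and $\alpha'$ determine $J$. Given the scheme, $\alpha$ and $\y$, the probability that $J$ equals a specified set $J'$ is at most the probability that $J'\subseteq\mathcal I$, which is $\prod_{i\in J'}\rho_i$. Hence
\[
\Ent(\alpha'\mid\alpha,\y)\ge\E\sum_{i\in J}\ln\frac{\chi_i}{M\pi}.
\]
Third, $S$ and $\alpha'$ determine $U$, and they determine $\alpha$ outside $U$. By Lemma \ref{lem:stab}(b),
\[
\Ent(\alpha\mid\alpha',\y)\le6r\Gamma+\E|U|\ln(\ell_2+1).
\]
Fourth, $\Sigma_1(\alpha')=H-X_UX_U^T$. The Woodbury formula and $H\succeq\Sigma_{\sigma_0}$ give
\[
\y^T\Sigma_1(\alpha')^{-1}\y=\y^TH^{-1}\y+\vb_U^TP_{UU}^{-1}\vb_U\le\y^T\Sigma_{\sigma_0}^{-1}\y+\vb_U^TP_{UU}^{-1}\vb_U .
\]
The derivative of $\frac12\ln\det\Sigma_\sigma$ in $\ln\sigma$ is $\sigma^2\tr\Sigma_\sigma^{-1}$, which increases with $\sigma$. Therefore
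\[
\ln\frac{\phi^{\sigma_0}_\alpha(\y)}{\phi^1_{\alpha'}(\y)}\le\frac12\ln\frac{\det H}{\det\Sigma}+\ln\frac1{\sigma_0}\,\tr\Sigma^{-1}+\frac12\vb_U^TP_{UU}^{-1}\vb_U .
\]

Insert these bounds in \eqref{eq:bits}. Use \eqref{eq:F}, Lemma \ref{lem:delete}, and the estimates $\ln(1/\sigma_0)\le2\Phi$ and $6r\Gamma+\ln(2n+2)\le C\Phi B$. The terms $\ln\chi_i$ cancel, and we get
\[
\Big[(1-2\eta)\Big(L-\ln\frac{\ell_2+1}\epsilon\Big)-\frac{10}{\eta^2}\Big]\E d\le\E F_\ell+2\sqrt\Lambda\,\E|J|+C\Phi B .
\]
Since $L\ge\eta\Lambda$, the bracket is at least $(1-3\eta)L$, and $2\sqrt\Lambda\le3\eta^2L$. Now \eqref{eq:d} gives \eqref{eq:key}.

\emph{4) The probes occupy few dimensions.} Let $G_\ell$ be the right side of \eqref{eq:key}. By \eqref{eq:rec}, $G_0=C\Phi B$ and $G_\ell\le G_{\ell-1}+\eta G_\ell/(1-4\eta)$. Thus
$G_{\ell_2}\le G_0\exp(\eta\ell_2/(1-5\eta))\le G_0M^{1-\eta}$.
As $\Phi/L\le\Lambda/\eta$, it follows that
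\[
\E|J_{\ell_2}|\le C\Lambda M^{1-\eta}B .
\]
Now give every probe the amplitude $\tau_{\ell_1}$, and define
\[
\bar H=\Sigma+\tau_{\ell_1}^2\A_{\mathcal I}\A_{\mathcal I}^T,\qquad
\bar d=\tr\big(\bar H^{-1}(\bar H-\Sigma)\big)=\sum_{i\in\mathcal I}\tau_{\ell_1}^2\va_i^T\bar H^{-1}\va_i .
\]
Let $\mathcal I'=\{i\in\mathcal I:\chi_i>e^\Gamma\}$, so that $\E|\mathcal I'|\le r$. Let $\Pi$ project onto the orthogonal complement of the vectors $\Sigma^{-1/2}\va_i$ with $i\in J_{\ell_2}\cup\mathcal I'$. Then $\Pi\preceq\Sigma^{1/2}H_{\ell_2}^{-1}\Sigma^{1/2}$. By \eqref{eq:opt}, every other probe satisfies
\[
\tau_{\ell_1}^2\|\Pi\Sigma^{-1/2}\va_i\|^2\le e^{-6\Gamma}M^2e^{2\Gamma}\le e^{-\Gamma}.
\]
The number $\bar d$ is the sum of $x/(1+x)$ over the eigenvalues $x$ of $T=\Sigma^{-1/2}(\bar H-\Sigma)\Sigma^{-1/2}$. By interlacing, it is at most $|J_{\ell_2}|+|\mathcal I'|+\tr(\Pi T\Pi)$, and the last term is at most $r$. Consequently,
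\begin{equation}\label{eq:dbar}
\E\bar d\le C\Lambda M^{1-\eta}B .
\end{equation}

\emph{5) There are few probes.} For $j\notin S$ let
\[
z_j(\alpha)=\tau_{\ell_1}^2\va_j^T\big(\Sigma+\tau_{\ell_1}^2\A_{\mathcal I\setminus\{j\}}\A_{\mathcal I\setminus\{j\}}^T\big)^{-1}\va_j .
\]
It does not depend on $\upsilon_j$, and $\bar d=\sum_{j\in\mathcal I}z_j/(1+z_j)$. Using $\rho_j\le M\pi$ and then \eqref{eq:exchange}, we find
\[
\E_{k-1}|\mathcal I|=\E_{k-1}\bar d+\E_{k-1}\sum_{j\notin S}\frac{\rho_j}{1+z_j}
\le\E_{k-1}\bar d+\E_k\sum_{j:\,\alpha_j=\tau_{\ell_1}}\frac1{1+z_j(\alpha^{(j)})}.
\]
Removing $j$ from the support decreases $\Sigma$, and therefore decreases every $\rho_i$. So, for the same variables $\upsilon_i$, each probe $i\ne j$ of $\alpha^{(j)}$ is also a probe of $\alpha$. By \eqref{eq:P}, the last summand is then at most $P_j(\bar H)$. By \eqref{eq:trace}, the sum is at most $\tr\Sigma^{-1}+\bar d$. Applying \eqref{eq:dbar} for both support sizes gives
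\begin{equation}\label{eq:few}
\E_{k-1}|\mathcal I|\le C\Lambda M^{1-\eta}B .
\end{equation}

\emph{6) Conclusion.} We split the sum in $B=r+\E_k\sum_{j\in S}P_j(\Sigma)$ according to the amplitude. By \eqref{eq:P} and \eqref{eq:exchange}, each amplitude $\tau_\ell$ with $\ell\ne\ell_1$ contributes at most
\[
\frac\pi\epsilon\,\E_{k-1}\sum_{j\notin S}\frac1{\chi_j}=\frac{\E_{k-1}|\mathcal I|}{\epsilon M}.
\]
By \eqref{eq:few}, these contributions total at most $C\ell_2\Lambda M^{-\eta}B\le B/2$. The amplitude $\omega$ contributes at most $7r$, by Lemma \ref{lem:stab}(a).

For the amplitude $\tau_{\ell_1}$, raise all smaller nonzero amplitudes to $\tau_{\ell_1}$ and all larger ones to $\omega$. This can only increase its contribution. By \eqref{eq:N}, that contribution is therefore at most $N((M+\ell_1)\pi,\tau_{\ell_1})\le N(\pi',\tau')$.

Altogether $B\le2N(\pi',\tau')+16r$. Finally, raising every $\tau_\ell$ with $\ell\ge1$ to $\omega$ increases $\Sigma$, so $N(\pi,\tau)\le B$.
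\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $i_*=\lfloor(1-3\eta)\sqrt\Lambda\rfloor$. For $0\le i\le i_*$ define
\[
\pi_i=(2M)^ie^{\eta\Lambda}\frac rn,\qquad \ln T_i=(1-7\eta)\sqrt\Lambda\sum_{l=1}^i\ln\frac1{\pi_l}.
\]
Then $\pi_{i_*}\le e^{(1-\eta)\Lambda}r/n\le\min\{\mu,e^{-\eta\Gamma}\}$. Since $\ln(1/\pi_l)=\Gamma-\eta\Lambda-l(\sqrt\Lambda+\ln2)$, summing the arithmetic progression gives
\[
(1-11\eta)\Phi\le\ln T_{i_*}\le\Phi .
\]
An entry of amplitude $1$ has $P_j(\Sigma)\ge1/2$, because $\|\va_j\|\le1$. Hence $N(\pi_0,1)\ge e^{\eta\Lambda}r/2$. Applying Lemma \ref{lem:step} $i_*$ times yields
\[
N(\pi_{i_*},T_{i_*})\ge2^{-\sqrt\Lambda-1}e^{\eta\Lambda}r-16r>8r .
\]
If $T_{i_*}\ge De^{3\Gamma}$, this contradicts \eqref{eq:N} and Lemma \ref{lem:stab}(a) with $\sigma=1$. So $\ln D\ge(1-11\eta)\Phi-3\Gamma\ge(1-\epsilon)\Phi$.
\end{proof}

\section{Weighted Measurements and the Iterative Algorithm}\label{sec:alg}
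We now construct a scheme that attains the law. The auxiliary notation of Section \ref{sec:law} is no longer in use.

Fix a small $\eta>0$. Let $\gamma=c_0\eta^2$, where $c_0$ is a sufficiently small absolute constant, and let $\zeta=\gamma^4$. We assume that $r\ge(\ln n)^3$ and that $\Lambda$ is sufficiently large in terms of $\eta$. From now on $C$ denotes absolute constants, and $C_\eta$, $c_\eta$ denote positive constants that depend on $\eta$. An event is \emph{likely} if its probability is at least $1-e^{-c_\eta r/\Gamma}$. Since $r/\Gamma\ge(\ln n)^2$, an intersection of $O(n)$ likely events is likely.

For $\nu\in[r,m]$ define
\[
\kappa(\nu)=\ln\frac{\Lambda^2n\nu}{mr},\qquad
\lambda(\nu)=\frac{\sqrt{2\kappa(\nu)}}{1-4\eta},\qquad
s(\nu)=(1+\eta)\int_r^\nu\frac{\lambda(x)^2}{2x}\,dx .
\]
Draw $\nu_1,\dots,\nu_n$ independently and uniformly from $[r,m]$. Put $\kappa_j=\kappa(\nu_j)$, $\lambda_j=\lambda(\nu_j)$ and $d_j=\lambda_je^{s(\nu_j)}$. The measurement matrix is
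\[
\A=\G\,\mathrm{diag}(d_1,\dots,d_n),
\]
where $\G$ is an independent $m\times n$ Gaussian matrix. We have $4\ln\Lambda\le\lambda_j^2\le C\Gamma$. Also $\int_r^m\kappa(x)\,dx/x=\Phi+2\Lambda\ln\Lambda$, so that
\begin{equation}\label{eq:range}
\ln(d_{\max}/d_{\min})\le(1+C\eta)\Phi .
\end{equation}

The decoder estimates $d\circ\x$ while slowly lowering a detection level. For $|L|<m$, let $\z(L)=\G_L^+\y$ be the least squares fit on $L$, padded with zeros. Let $R=m^{5/2}/r^2$. If $\y=0$, the output is $0$.

\begin{algorithm}\label{alg:main}
Set $L_0=\emptyset$, $\z_0=0$, $t_0=\max_j|(\G^T\y)_j|/(m\lambda_j)$ and $t_i=t_0e^{-\gamma i}$. For $i=0,1,2,\dots$:
\begin{enumerate}
\item Compute $\hat\vc=\z_i+\G^T(\y-\G\z_i)/(m-|L_i|)$.
\item Select $L_{i+1}=\{j:|\hat c_j|>\lambda_jt_{i+1}\}$. If $|L_{i+1}|<m$, put $\z_{i+1}=\z(L_{i+1})$.
\item If $|L_{i+1}|\ge m$ or $\|\z_{i+1}-\z_i\|>2Rt_i$, stop with $\hat\z=\z_i$.
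\end{enumerate}
If the loop does not stop, let $\hat\z=\lim_i\z_i$. The output is $\hat x_j=\hat z_j/d_j$.
\end{algorithm}

By Step 3, every accepted iterate $\z_i$ is within $C_\eta Rt_0e^{-\gamma i}$ of $\hat\z$. So the number of arithmetic operations is polynomial in $n$ and in the number of digits required, with accuracy measured relative to $t_0$.

The gains are chosen so that few entries become detectable at the same time, whatever the signal amplitudes are. Fix a vector $\x^0$ supported in a set $K$ with $|K|=k$. Let $\vu^0=d\circ\x^0$ and $\theta_j=|u^0_j|/\lambda_j=|x_j^0|e^{s(\nu_j)}$. For $t>0$ define
\[
H_t=\{j:\theta_j>t\},\qquad v_t=m-|H_t|,\qquad \w_t=\vu^0_{\overline{H_t}},\qquad W_t=\{j:\eta t/2<\theta_j\le5t\}.
\]
Thus $v_t=r+|\{j\in K:\theta_j\le t\}|$. The \emph{weight} of an index set is $\wt(F)=\sum_{j\in F}\lambda_j^2$.

\begin{lem}\label{lem:gains}
It is likely that $\sum_je^{-\kappa_j}\le\zeta r/16$ and that, for all $t>0$,
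\begin{equation}\label{eq:window}
\wt\{j:te^{-\gamma}<\theta_j\le t\}\le(1-e^{-2\gamma})v_t,\qquad \|\w_t\|^2\le t^2v_t,\qquad |W_t|\le\zeta v_t .
\end{equation}
\end{lem}
\begin{proof}
The mean of $\sum_je^{-\kappa_j}$ is $mr/(k\Lambda)$, so (F3) gives the first assertion.

Fix $t$ and $j\in K$. We have $\lambda^2\,d\nu=2\nu\,ds/(1+\eta)$. The event $te^{-\gamma}<\theta_j\le t$ confines $s(\nu_j)$ to an interval of length $\gamma$, and on this event $\nu_j\le r+k\Prob(\theta_j\le t)$. Hence
\[
\E\big[\lambda_j^2\,1\{te^{-\gamma}<\theta_j\le t\}\big]\le\frac{2\gamma}{1+\eta}\Big(\frac rk+\Prob(\theta_j\le t)\Big).
\]
It suffices to check the first inequality of \eqref{eq:window} at the points $t=\theta_i>0$. Indeed, lowering $t$ to the nearest such point leaves $v_t$ unchanged and cannot decrease the left side.

Condition on $\nu_i$, and put $V=r+\sum_{j\in K\setminus\{i\}}\Prob(\theta_j\le t)$. The index $i$ contributes at most $C\Gamma\le\gamma\eta V/4$ to the weight. By (F3), it is likely that $v_t\ge(1-\eta/4)V$ and that the weight is at most
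\[
2\gamma V\Big(\frac{1+\eta/4}{1+\eta}+\frac\eta8\Big)\le2\gamma(1-\gamma)(1-\eta/4)V\le(1-e^{-2\gamma})v_t .
\]
A union bound over $i$ proves the first inequality. Summing it over the windows below $t$ gives
$\|\w_t\|^2\le\sum_{l\ge0}t^2e^{-2\gamma l}(1-e^{-2\gamma})v_t=t^2v_t$.
Finally, $|W_t|\,\eta^2t^2\ln\Lambda\le\|\w_{5t}\|^2\le25t^2(v_t+|W_t|)$, which gives the third inequality for large $\Lambda$.
\end{proof}

\section{Approximate Support Recovery, Steps 1 and 2 of the Algorithm}\label{sec:support}
We show that $L_i$ stays close to $H_{t_i}$ until $t_i$ reaches the noise level. Condition on gains that satisfy Lemma \ref{lem:gains}. When $t$ is fixed we write $H,v,\w,W$ without the subscript.

We compare the algorithm with an ideal step, which knows $H$ and observes $\y^0=\G\vu^0$. Define
\[
\z^*=\G_H^+\y^0,\qquad \vb=\z^*+\G^T(\y^0-\G\z^*)/v-\vu^0 .
\]
Call a set $F$ \emph{admissible} at level $t$ if $W\subseteq F$ and $\wt(F\setminus W)\le4\zeta v$. Such a set has $|F|\le5\zeta v$. Let $\Pi_F$ project onto the orthogonal complement of the columns of $\G_{H\setminus F}$.

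\begin{lem}\label{lem:gauss}
It is likely that $\|\G_K\|\le3\sqrt m$, that $\|\G_K^+\|\le C\sqrt m/r$, and that the following hold for every $t>0$.
\begin{itemize}
\item[(a)] The set $X=\{j:|b_j|>(1-2\eta)\lambda_jt\}$ has $\wt(X)\le\zeta v/8$.
\item[(b)] Every admissible $F$ satisfies
\[
\|\vb_F\|\le Ct\sqrt{\zeta v},\qquad \|I-\G_F^T\Pi_F\G_F/v\|\le C\sqrt\zeta,\qquad \|\G_F\|\le2\sqrt m .
\]
\end{itemize}
\end{lem}
\begin{proof}
The bounds on $\G_K$ follow from (F1) and (F2). The pair $(H_t,W_t)$ takes at most $3k+1$ values, and the events used below depend on $t$ only through this pair. So we may fix the pair.

We first describe the law of $\vb$. If $\w=0$, then $\vb=0$. Otherwise put $\hat\w=\w/\|\w\|$ and $\vg=\G\hat\w$, which is standard Gaussian and independent of $\G_H$. The vector $\vb_H=\|\w\|\G_H^+\vg$ is spherically symmetric, and $\|\G_H^+\vg\|^2$ is distributed as a ratio $\chi^2_{|H|}/\chi^2_{v+1}$ of independent chi-square variables. Outside $H$, write $\G_{\overline H}=\vg\hat\w^T+\G'(I-\hat\w\hat\w^T)$ with $\G'$ an independent Gaussian matrix. These observations give the representation
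\[
\vb_H=\frac{\|\w\|}{\chi_{v+1}}Z_H,\qquad
\vb_{\overline H}=\Big(\frac{\chi_v^2-\chi_v\langle\hat\w,Z\rangle}v-1\Big)\w+\frac{\|\w\|\chi_v}vZ_{\overline H},
\]
where $Z$ is standard Gaussian and $\chi_v$ is the norm of the part of $\vg$ orthogonal to the columns of $\G_H$. It is therefore likely that
\[
|b_j|\le\sqrt\zeta\,|w_j|+(1+\sqrt\zeta)\frac{\|\w\|}{\sqrt v}|Z_j|\quad\text{for all }j .
\]
Recall that $|w_j|\le\lambda_jt$ and $\|\w\|\le t\sqrt v$.

(a) It follows that $X\subseteq\{j:|Z_j|>(1-3\eta)\lambda_j\}$. The expected weight of the latter set is at most
$\sum_j\lambda_j^2e^{-(1+\eta)\kappa_j}\le\sum_je^{-\kappa_j}\le\zeta r/16$.
Now apply (F3).

(b) The number of admissible sets is at most $e^{4\zeta v}\prod_j(1+e^{-\lambda_j^2})\le e^{5\zeta v}$. For each of them, $\G_F$ is independent of $\Pi_F$, whose rank lies between $v$ and $(1+5\zeta)v$. Apply (F1) with $x=4\sqrt{\zeta v}$ to $Z_F$, to $\Pi_F\G_F$ and to $\G_F$, and take a union bound.
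\end{proof}

The rest of this section is deterministic. Let $f=\lfloor\zeta r/\lambda(m)^2\rfloor$, so that $f\ge c_\eta r/\Gamma$. Suppose that
\begin{equation}\label{eq:model}
\y=\G\vu+\vn,\qquad \vu=\vu^0+\ve',
\end{equation}
where $\ve'$ is supported on a set $E$ with $|E|\le f$. Both $\ve'$ and $\vn$ are otherwise arbitrary and may depend on the matrix.

\begin{definition}
A set $L$ is \emph{accurate} at level $t$ if
\[
\wt\big((L\triangle H_t)\setminus(W_t\cup E)\big)\le\zeta v_t\qquad\text{and}\qquad \|\vu_{\overline L}-\w_t\|\le5t\sqrt{\gamma v_t}.
\]
\end{definition}

\begin{thm}[Support Recovery]\label{thm:support}
Assume \eqref{eq:model} and the conclusions of Lemmas \ref{lem:gains} and \ref{lem:gauss}. Let $L$ be accurate at a level $t\ge\|\vn\|/(\zeta r)$. Then $|L|<m$ and $\|\z(L)-\vu\|\le Rt$. Moreover, the set $L'$ that Steps 1 and 2 produce from $L$ at the level $t'=te^{-\gamma}$ is accurate at level $t'$.
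\end{thm}
\begin{proof}
Let $F_0=W\cup E\cup(L\triangle H)$. Then $\wt(F_0\setminus W)\le2\zeta v$, so $F_0$ is admissible. In particular, $m-|L|$ is within $5\zeta v$ of $v$, and $|L|<m$.

Put $\z=\z(L)$ and $\vc=\z+\G^T(\y-\G\z)/v$. Each entry of $\hat\vc$ is within a factor $e^{\pm\gamma}$ of the corresponding entry of $\vc$. Hence
\begin{equation}\label{eq:select}
j\in L'\ \Rightarrow\ |c_j|>e^{-2\gamma}\lambda_jt,\qquad\qquad j\notin L'\ \Rightarrow\ |c_j|\le\lambda_jt .
\end{equation}

\emph{1) Comparison with the ideal step.} Let $\vh=\z-\ve'-\z^*$ and
\[
\vp=\vc-\vu-\vb=\vh+\G^T(\vn-\G\vh)/v .
\]
Let $F\supseteq F_0$ be admissible. The vector $\vh$ is supported in $H\cup F$. The vector $\vn-\G\vh$ is the difference of the two least squares residuals, so it is orthogonal to the columns in $H\setminus F\subseteq H\cap L$. It therefore equals $\Pi_F(\vn-\G_F\vh_F)$. This gives
\begin{equation}\label{eq:ph}
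\vp_F=\big(I-\G_F^T\Pi_F\G_F/v\big)\vh_F+\G_F^T\Pi_F\vn/v,\qquad
\vh_{H\setminus F}=\G_{H\setminus F}^+(\vn-\G_F\vh_F).
\end{equation}
By Lemma \ref{lem:gauss}(b), $\|\vp_F\|\le C\sqrt\zeta\|\vh_F\|+2\zeta t\sqrt v$.

On the other hand, $\z=\vc_L$ and $\z^*=(\vu^0+\vb)_H$, so
\[
\vh=\vp_L+(\vb_L-\vb_H)+(\w-\vu_{\overline L}).
\]
Thus $\|\vh_F\|\le\|\vp_F\|+\|\vb_F\|+5t\sqrt{\gamma v}$. Combining the two estimates yields
\begin{equation}\label{eq:small}
\|\vh_F\|\le Ct\sqrt{\gamma v},\qquad \|\vp_F\|\le Ct\sqrt{\zeta\gamma v}.
\end{equation}

\emph{2) The error.} Since $H\subseteq K$, \eqref{eq:ph} and \eqref{eq:small} give $\|\vh\|\le Ctm^{3/2}/r$. The vector $\z^*-\vu^0=\G_H^+\G\w-\w$ obeys the same bound, because $\w$ is supported in $K$. As $m/r$ is large, $\|\z-\vu\|\le Rt$.

\emph{3) The first accuracy condition.} Let $W^\circ=\{j:\eta t/2<\theta_j\le4t\}$, which is contained in $W_t\cap W_{t'}$. Let
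\[
Y=(L'\triangle H)\setminus(W^\circ\cup E\cup X).
\]
If $j\in Y\setminus H$, then $|u_j+b_j|\le(1-3\eta/2)\lambda_jt$. If $j\in Y\cap H$, then $|u_j+b_j|\ge3\lambda_jt$. In both cases \eqref{eq:select} forces $|p_j|\ge\eta\lambda_jt$.

Suppose $\wt(Y)>\zeta v/8$. Each single index has weight at most $C\Gamma\le\zeta v/8$, so there is $Y'\subseteq Y$ with $\zeta v/8<\wt(Y')\le\zeta v$. Applying \eqref{eq:small} to $F=F_0\cup Y'$ gives $\eta^2\zeta v/8\le C\zeta\gamma v$. This is false when $c_0$ is small. Hence $\wt(Y)\le\zeta v/8$.

Since $H_{t'}\setminus H\subseteq W^\circ$, we have $v_{t'}\ge(1-\zeta)v$ and
\[
L'\triangle H_{t'}\subseteq W^\circ\cup E\cup X\cup Y .
\]
The first condition follows from $\wt(X\cup Y)\le\zeta v/4\le\zeta v_{t'}$.

\emph{4) The second accuracy condition.} Take the admissible set $F=F_0\cup X\cup Y$. Then $\|(\vc-\vu)_F\|\le Ct\sqrt{\zeta v}$. The vector $\vu_{\overline{L'}}-\w_{t'}$ is supported in $E\cup(L'\triangle H_{t'})\subseteq F$. Its entries there fall into three groups.
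\begin{itemize}
\item For $j\in E$, the magnitude is at most $2\lambda_jt+|c_j-u_j|$, by \eqref{eq:select}.
\item For $j\notin E$ with $te^{-3\gamma}<\theta_j\le te^\gamma$, the magnitude is $|u_j|$. These indices lie in four of the windows in \eqref{eq:window}. Their squares sum to at most $8\gamma e^{2\gamma}(1+\zeta)vt^2\le9\gamma vt^2$.
\item For the remaining $j$, the magnitude is $|u_j|$, and \eqref{eq:select} gives $|u_j|\le(2/\gamma)|c_j-u_j|$.
\end{itemize}
Since $\wt(E)\le\zeta v$ and $\zeta=\gamma^4$, the norm is at most
\[
3t\sqrt{\gamma v}+(C/\gamma)\,t\sqrt{\zeta v}\le4t\sqrt{\gamma v}\le5t'\sqrt{\gamma v_{t'}}.\qedhere
\]
\end{proof}

\section{Stable Recovery, Step 3 of the Algorithm}\label{sec:stable}
Theorem \ref{thm:support} says nothing once $t_i$ falls below the noise level, and the decoder does not know that level. Step 3 prevents the later iterations from moving the estimate far. For $p=1$, the resulting guarantee holds for all tails at once, as in the weak robustness used in \cite{XT}.

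\begin{thm}[Stable Recovery]\label{thm:upper}
For every $\epsilon>0$ there are $\eta,c,\varpi_0>0$ with the following property. Suppose $\varpi\le\varpi_0$ and $r\ge(\ln n)^3$, and let $D=e^{(1+\epsilon)\Phi}$. Let $\A$ be the matrix of Section \ref{sec:alg}, and let $\Psi$ be Algorithm \ref{alg:main}. Fix a $k$-sparse vector $\x^0$.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-cr/\Gamma}$, every $\ve\in\R^n$ satisfies
\[
\|\Psi(\A(\x^0+\ve))-(\x^0+\ve)\|_1\le D\|\ve\|_1 .
\]
\item[(b)] For each fixed $\ve\in\R^n$, the same inequality holds in the $\ell_2$ norm with probability at least $1-e^{-cr/\Gamma}$.
\end{itemize}
In particular, the scheme is $(p,D,1/n)$-stable for $p\in\{1,2\}$.
\end{thm}
\begin{proof}
Work on the likely event of Lemmas \ref{lem:gains} and \ref{lem:gauss}, and first consider any input of the form \eqref{eq:model}. Extend the iteration to $i<0$ by $L_i=\emptyset$ and $\z_i=0$. By the choice of $t_0$, this agrees with Steps 1--3. If $\y=0$, take $t_0=1$ in this argument.

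For large $t$ we have $H_t=\emptyset$, and the empty set is accurate. By Theorem \ref{thm:support} and induction, the algorithm reaches every index $i$ with $t_i\ge\|\vn\|/(\zeta r)$, and $\|\z_i-\vu\|\le Rt_i$ at each of them. If $\vn=0$, it follows that $\hat\z=\vu$. Otherwise, let $i$ be the last such index. The later accepted steps have total length at most $2Rt_i/(1-e^{-\gamma})$. In both cases,
\begin{equation}\label{eq:noise}
\|\hat\z-\vu\|\le C_\eta\frac Rr\|\vn\|=C_\eta\Big(\frac mr\Big)^3\frac{\|\vn\|}{\sqrt m}.
\end{equation}
Let $D_0=2C_\eta(m/r)^3d_{\max}/d_{\min}$.

(b) Take $\ve'=0$ and $\vn=\A\ve$. By (F1), it is likely that $\|\vn\|\le2\sqrt m\,d_{\max}\|\ve\|$. Then \eqref{eq:noise} gives $\|\hat\x-\x^0-\ve\|\le(1+D_0)\|\ve\|$.

(a) Split $\ve=\ve_0+\ve_1+\cdots$ into blocks of $f$ entries, in order of decreasing magnitude. Then $\sum_{l\ge1}\|\ve_l\|\le\|\ve\|_1/\sqrt f$. Take $\ve'=d\circ\ve_0$ and $\vn=\A(\ve-\ve_0)$. Every set of at most $f$ indices lies in an admissible set, so Lemma \ref{lem:gauss}(b) gives
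$\|\vn\|\le2\sqrt m\,d_{\max}\|\ve\|_1/\sqrt f$.
The vector $\hat\x-\x^0-\ve_0$ has at most $2m$ nonzero entries. By \eqref{eq:noise} and the Cauchy--Schwarz inequality,
\[
\|\hat\x-\x^0-\ve\|_1\le\big(1+D_0\sqrt{2m/f}\,\big)\|\ve\|_1 .
\]

By \eqref{eq:range}, the logarithm of each of the two constants is at most $(1+C\eta)\Phi+C_\eta\Gamma$. This is at most $(1+\epsilon)\Phi$ if we choose first $\eta$ and then $\varpi_0$ small enough. Finally, $e^{-cr/\Gamma}\le e^{-c(\ln n)^2}\le1/n$ when $\varpi_0$ is small, because $n\ge1/\varpi$.
\end{proof}

Since $1/n\le\varpi$, Theorems \ref{thm:lower} and \ref{thm:upper} together prove Theorem \ref{thm:main}. When $\delta$ and $\varpi$ are fixed and $n\to\infty$, the upper bound has exponentially small failure probability, and the lower bound applies to every sequence of schemes whose failure probability tends to zero.

\end{document}
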